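\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand*\d{\mathop{}\!\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}

\title{On the cost of causal inference when the Markov property\\ holds only conditionally on frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Current-treatment Cox models estimate survival under sustained treatment by borrowing information from subjects who switch. This requires a marginal Markov property, whereas biological arguments support at most a Markov property conditional on unmeasured frailty. We determine how much can be borrowed under the conditional property. We consider a binary treatment that is stopped and resumed with known intensities, which depend on the treatment history only through its current value and measured covariates. If the cumulative stopping intensity is $\kappa$, inverse probability weights have variance exponential in $\kappa$. We construct weights whose variance is bounded by a polynomial of degree $d$ in $\kappa$. For bounded treatment effects their bias decays factorially in $d$, uniformly in $\kappa$, also under treatment-confounder feedback. Our main results concern constant switching intensities in a fixed ratio, no covariates, and an individual hazard difference bounded by a frailty variable with any fixed distribution not concentrated at zero. If treatment is never harmful, $\kappa\to\infty$ and the sample size satisfies $\kappa^d\ll n\ll\kappa^{d+1}$, the minimax error for the always-treat survival probability converges to a constant, which we identify exactly as half the error of a best weighted polynomial approximation of degree $d$. Allowing effects of either sign, uniformly consistent estimation is possible if and only if $\log n/\log\kappa\to\infty$. Without the conditional Markov property an exponentially large sample is needed. None of the results requires the absence of treatment-frailty interaction.
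\end{abstract}

\section{Introduction}

Many treatments are stopped and resumed repeatedly, so that few subjects, or none, follow the strategy whose effect is of interest. A marginal structural Cox model with current treatment as its only regressor \citep{hernan2000} deals with this by letting all treated person-time inform the hazard under sustained treatment. The extended Kaplan-Meier curve \citep{snapinn2005} does the same. Both rest on the marginal Markov property, which says that past treatment is irrelevant to the population hazard once current treatment is known.

\citet{sjolander2020} and \citet{knudsen2025} have explained why this is hard to defend. Knowledge of how a drug acts can justify a Markov property for each individual, that is, conditionally on frailty. But past treatment determines who survives, and so it reappears in the population hazard. \citet{knudsen2025} tie the preservation of the Markov property to the absence of treatment-frailty interaction on the additive hazard scale,\footnote{We do not use their theorem. For treatments that cannot be stopped its necessity part has exceptions: with hazard $z$ before initiation and hazard $1$ afterwards, the marginal hazard is Markov although the conditional hazard is not additive.} and they show by example that the fitted survival curve can otherwise be wrong.

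This leaves open whether the defensible assumption is of any use. An analyst who accepts only the conditional Markov property can always censor subjects when they deviate from the strategy, but if treatment is stopped with cumulative intensity $\kappa$, only a fraction $\e^{-\kappa}$ remain. To do better, she must learn from the other subjects, although they have been selected by a frailty of unknown dimension and effect, and although each contributes at most one event. Can this be done, and at what cost?

We show that it can, for a binary reversible treatment with known intensities that depend on past treatment only through its current value and measured covariates. For constant switching intensities and a treatment that harms nobody, we find the cost exactly. As $\kappa\to\infty$, the minimax error is a step function of $\log n/\log\kappa$, with steps only at the integers, and the height of each step solves a weighted polynomial approximation problem (Theorem~\ref{thm:exact}). This holds for every fixed distribution of the bound on the individual hazard difference, without moment conditions. A given accuracy therefore costs a power of $\kappa$, and the exponent necessarily grows as the error tends to zero. The same qualitative conclusion holds for effects of either sign (Corollary~\ref{cor:threshold}). For bounded effects we give upper and lower bounds of the same form for all $n$ and $\kappa$ (Theorem~\ref{thm:finite}), and the upper bound allows confounders that are affected by earlier treatment.

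Our estimators truncate a power series for the inverse probability weight. This idea comes from discrete-time policy evaluation. \citet{tang2020} expand the value of a policy in products of centered importance ratios. \citet{farias2022,farias2023} bound the remainder at order $d$ by the $(d+1)$th power of the effect size times an effective horizon, and the latter paper gives a first-order estimator that does not need the state. See also \citet{johari2025} and, for networks, \citet{cortez2023}. Our Theorem~\ref{thm:feedback} adapts this idea to a persistent treatment in continuous time, using the likelihood ratios of \citet{roysland2011} along a path of incremental interventions \citep[cf.][]{kennedy2019}. To our knowledge, the bounds for unrestricted frailty and the minimax results are new. Other routes around exponentially variable weights use an observed Markov state \citep{kallus2022}, or a hidden state that mixes \citep{hu2023} or is revealed by proxies \citep{uehara2023}. Frailty need not have any of these properties. Identification results for frailty models with time-varying covariates \citep{brinch2007,ruf2020} take the frailty to be a scalar multiplier, which we do not. Our lower bounds use the duality between moment matching and polynomial approximation, as in \citet{lepski1999} and \citet{cai2011}.

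Section~\ref{sec:setup} states the model. Section~\ref{sec:weights} introduces the estimators and bounds their bias and variance. Section~\ref{sec:minimax} contains the minimax results. Section~\ref{sec:example} compares the estimators with the extended Kaplan-Meier curve, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the Appendix.

\section{Notation and preliminaries}
\label{sec:setup}

\subsection{The conditional Markov model}

We observe $n$ independent and identically distributed subjects until the earlier of the event time $T$, which we call death, and a fixed time $\tau$. Treatment $A(t)\in\{0,1\}$ is right-continuous with $A(0)=1$, as in a study of new users. The counting processes $N_0$ and $N_1$ count the times at which treatment is stopped and resumed. The frailty $Z$ is unobserved and takes values in an arbitrary measurable space. The observed health process $X$ consists of baseline covariates $X(0)$ and a marked point process, with Euclidean marks, that records covariate updates and death. Its history before $t$ is $\bar X(t)$. Health events do not coincide with treatment changes, and all intensities are zero after death.

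\begin{assumption}[Conditional Markov property]
\label{as:markov}
Given $Z$ and the observed past, health events have intensity measure $h(t,\cdot\mid A(t-),\bar X(t),Z)$. For each $z$, its total mass is bounded by an integrable function of $t$.
\end{assumption}

Without covariates this says that the hazard is $\lambda(t\mid\bar a(t),z)=h(t,a(t-),z)$, which is the conditional Markov property of \citet{knudsen2025}. With covariates, past treatment may also act through $X$. To measure the size of the individual effect, let $\delta(t,z)$ be integrable in $t$ and satisfy
\[
|h(t,F\mid 1,\bar x,z)-h(t,F\mid 0,\bar x,z)|\le\delta(t,z)
\]
for all histories $\bar x$ and sets of marks $F$, and put $B=\int_0^\tau\delta(t,Z)\d t$. Without covariates, $B$ is a bound on the subject's cumulative absolute hazard difference.

\begin{assumption}[Treatment process]
\label{as:treatment}
Given $Z$ and the observed past, $N_0$ and $N_1$ have intensities $A(t-)\gamma_0(t)$ and $\{1-A(t-)\}\gamma_1(t)$, where $\gamma_0(t)$ and $\gamma_1(t)$ are known bounded functions of $(t,\bar X(t))$. For a deterministic integrable function $\bar\gamma$ and a constant $q\in(0,1)$,
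\[
\gamma_0(t)\le\bar\gamma(t),\qquad \gamma_0(t)\le q\{\gamma_0(t)+\gamma_1(t)\}.
\]
\end{assumption}

Thus there is no unmeasured confounding, and subjects who stop treatment have a chance of resuming it. We write
\[
\kappa=\int_0^\tau\bar\gamma(t)\d t,\qquad \rho=\max\{1,q/(1-q)\},
\]
and use the convention $0/0=0$. In the \emph{homogeneous design}, the intensities are constant while the subject is alive, with $\gamma_0=\kappa/\tau$ and $\gamma_0/(\gamma_0+\gamma_1)=q$. Then $q$ is the long-run fraction of time spent off treatment.

An intervention changes the treatment process and leaves $h$ and the distribution of $(Z,X(0))$ as they are. Our estimand is the always-treat survival probability $S=P(T^{\bar 1}>\tau)$. Results for never-treat survival, among subjects who start untreated, follow by exchanging the treatment labels in both assumptions and conclusions.

\subsection{Estimation without a Markov property}
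\label{sec:benchmark}

If the hazard may depend on the whole treatment history, an exponentially large sample is unavoidable, even when all hazards are bounded. In the homogeneous design, compare the hazard zero with the hazard that equals $b/\tau$ when $t>\tau/2$ and treatment has never been stopped, and is zero otherwise. The two values of $S$ differ by $1-\e^{-b}$. The two samples can be coupled to agree unless some subject adheres until $\tau/2$. Every estimator therefore has mean absolute error at least
\[
\tfrac12(1-\e^{-b})(1-\e^{-\kappa/2})^n
\]
under one of the two hazards. At the other extreme, the marginal Markov property makes all treated person-time usable, however often subjects switch. We now locate the conditional Markov property between these extremes.

\section{Polynomial weights}
\label{sec:weights}

For $\theta\in[0,1]$, let $P_\theta$ be the distribution obtained by replacing $\gamma_0$ and $\gamma_1$ with
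\begin{equation}
\label{eq:path}
(1-\theta)\gamma_0\qquad\text{and}\qquad\gamma_1+\theta\gamma_0 .
\end{equation}
The data come from $P_0$, and $P_1$ is the always-treat intervention. The sum of the two intensities does not depend on $\theta$, and our bias bounds rely on this. The likelihood ratio of $P_\theta$ to $P_0$ up to time $t$ is
\begin{equation}
\label{eq:W}
W_\theta(t)=(1-\theta)^{N_0(t)}\prod_{s\le t}\Big\{1+\theta\frac{\gamma_0(s)}{\gamma_1(s)}\Big\}^{\Delta N_1(s)}
\exp\Big[\theta\int_0^t\{2A(s)-1\}\gamma_0(s)\d s\Big]=\sum_{j=0}^\infty\theta^jI_j(t).
\end{equation}
The last equality defines the coefficients $I_j(t)$, which can be computed for each subject by multiplying power series. Their sum $W_1(\tau)$ is the usual inverse probability weight, which is zero for anyone who has stopped treatment. For a sequence $\omega_0=1,\omega_1,\omega_2,\dots$ with finitely many non-zero terms, define
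\begin{equation}
\label{eq:estimator}
U=\sum_j\omega_jI_j(\tau),\qquad
\hat S=\frac12+\frac1n\sum_{i=1}^nU_i\Big\{I(T_i>\tau)-\frac12\Big\}.
\end{equation}
We write $\hat S_d$ for the estimator with $\omega_j=I(j\le d)$. Its weights can be negative, and subjects who switch contribute to it.

\begin{theorem}
\label{thm:feedback}
Under Assumptions~\ref{as:markov} and~\ref{as:treatment}, for every $d\ge0$,
\[
|E\hat S_d-S|\le\frac{E\{(2qB)^{d+1}\}}{2\,(d+1)!},\qquad
\operatorname{var}(\hat S_d)\le\frac1{4n}\sum_{j=0}^d\frac{(\rho\kappa)^j}{j!}.
\]
\end{theorem}

The bias bound does not involve $\kappa$. The reason is that a subject's health process can be generated so that it consults the treatment at only a $\Poi(B)$ number of moments, however often the treatment changes. Given $m$ such moments, the survival probability under \eqref{eq:path} is a polynomial in $\theta$ of degree at most $m$, and truncation is exact if $m\le d$.

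For unbounded frailty the bias bound need not tend to zero, even when $B$ has a Gamma distribution. In the absence of time-varying covariates, all moment conditions can be removed. For effects of either sign we use a tapered sum, in the spirit of the smoothed estimators of \citet{orlitsky2016}. Let $\Gamma_j$ be the number of Bernoulli trials needed to obtain $j$ successes when the success probability is $\min\{1,2(1-q)\}$. For an integer $k\ge1$, let $\tilde S_k$ be the estimator \eqref{eq:estimator} with
\[
\omega_j=E\,v_k(\Gamma_j),\qquad v_k(m)=\min\{1,(2-m/k)_+\}.
\]

\begin{theorem}
\label{thm:frailty}
Let Assumptions~\ref{as:markov} and~\ref{as:treatment} hold, with no covariate updates after baseline.
\begin{enumerate}
\item If treatment never increases a subject's hazard, then $E\hat S_d$ is non-decreasing in $d$ and
\[
0\le S-E\hat S_d\le P\{\Poi(qB)>d\},
\]
where the probability is also over $B$.
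\item For effects of either sign, there are constants $c,C>0$, depending only on $q$, such that
\[
|E\tilde S_k-S|\le C\{P(B>ck)+\e^{-ck}\},\qquad
\operatorname{var}(\tilde S_k)\le\frac1{4n}\sum_{j=0}^{2k-1}\frac{(\rho\kappa)^j}{j!}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:estimated}
Suppose that $\gamma_0$ and $\gamma_0/\gamma_1$ in \eqref{eq:W} are replaced by estimates from an independent sample, with relative errors uniformly at most $\eta\le\kappa^{-1/2}\le1$. We show in Appendix~\ref{app:estimated} that, given that sample, $\hat S_d$ changes by at most $C\eta\kappa^{(d+1)/2}$ in root mean square, with $C$ depending only on $d$ and $q$. For $\eta$ of order $(n\kappa)^{-1/2}$, the parametric rate for $n\kappa$ observed switches, this has the same order as our bound on the standard error.
\end{remark}

\section{The cost of the conditional Markov property}
\label{sec:minimax}

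We now show that the powers of $\kappa$ above are unavoidable. Throughout this section the design is homogeneous and $q$ is fixed. For a class $\cM$ of models, the minimax error is
\[
R_{n,\kappa}(\cM)=\inf_{\hat S}\sup_{\cM}E|\hat S-S|,
\]
where the infimum is over all estimators.

Let $G$ be any distribution on $[0,\infty)$. Let $\cM(G)$ consist of all models without covariates that satisfy Assumption~\ref{as:markov} and
\[
|h(t,0,Z)-h(t,1,Z)|\le B/\tau\quad\text{for all }t\le\tau,
\]
for some function $B$ of $Z$ with distribution $G$. Let $\cM_+(G)$ be the subclass in which treatment is never harmful, $h(t,1,Z)\le h(t,0,Z)$. For instance, a multiplicative Gamma frailty model with bounded baseline hazards belongs to $\cM(G)$ for a Gamma distribution $G$. Define
\begin{equation}
\label{eq:Ed}
\cE_d(G)=\inf_{\deg Q\le d}\ \int\max_{0\le w\le qb}\big|1-\e^{-w}Q(w)\big|\,G(\mathrm{d}b),
\end{equation}
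where $Q$ ranges over real polynomials.

\begin{theorem}
\label{thm:exact}
Fix a distribution $G$ on $[0,\infty)$ and an integer $d\ge0$, and let $\kappa\to\infty$ in the homogeneous design.
\begin{enumerate}
\item If $n/\kappa^d\to\infty$, then $\limsup R_{n,\kappa}\{\cM_+(G)\}\le\cE_d(G)/2$.
\item If $n/\kappa^{d+1}\to0$, then $\liminf R_{n,\kappa}\{\cM_+(G)\}\ge\cE_d(G)/2$.
\end{enumerate}
In particular, the minimax error converges to $\cE_d(G)/2$ when both conditions hold.
\end{theorem}

To see where \eqref{eq:Ed} comes from, note that a subject who switches often accumulates an excess cumulative hazard close to $w=q\int\{h(t,0,Z)-h(t,1,Z)\}\d t$ from the time spent off treatment. Relative to the always-treat population, such subjects are underrepresented by the factor $\e^{-w}$. We would like to reweight them by $\e^{w}$, but $w$ is unobserved. The time spent off treatment does, however, vary by chance, by an amount of order $\kappa^{-1/2}$. With $n\gg\kappa^d$ subjects this variation lets us reweight, in expectation, by any polynomial in $w$ of degree $d$. The theorem says that no estimator can improve on the best such polynomial until $n$ reaches the order $\kappa^{d+1}$.

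The upper bound is constructive. For a polynomial $Q$, we use the estimator in \eqref{eq:estimator} with the weight
\begin{equation}
\label{eq:UQ}
U^Q=A(T'-)\;Q\Big(\frac{\partial}{\partial\theta}\Big)\frac{W_\theta(\tau)}{p_\theta(T')}\bigg|_{\theta=0},\qquad
p_\theta(t)=1-(1-\theta)q(1-\e^{-\nu t}),
\end{equation}
where $T'=\min(T,\tau)$ and $\nu=\kappa/(q\tau)$ is the sum of the two switching intensities.

For every $x>0$, the constants satisfy
\begin{equation}
\label{eq:Ebounds}
P(B\ge x)\tanh^{d+1}\Big(\frac{qx}{2d+2}\Big)\le\cE_d(G)\le P\{\Poi(qB)>d\},\qquad B\sim G,
\end{equation}
as we show in Appendix~\ref{app:rest}. Hence they tend to zero for every $G$, and they are all positive unless $B=0$ almost surely. If $G$ is a point mass at $b>0$, then $\cE_0=\tanh(qb/2)$ and $\log\cE_d=-d\log d+O(d)$. If $G$ is a Gamma distribution, then $-\log\cE_d$ is of exact order $d$. Whenever $\cE_d<2\varepsilon<\cE_{d-1}$, Theorem~\ref{thm:exact} shows that the sample size needed for error $\varepsilon$ is of exact order $\kappa^d$.

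\begin{corollary}
\label{cor:threshold}
Let $G$ be any distribution on $[0,\infty)$ that is not concentrated at zero, and let $\kappa\to\infty$ in the homogeneous design. Then $R_{n,\kappa}\{\cM(G)\}\to0$ if and only if $\log n/\log\kappa\to\infty$. In that case there is a uniformly consistent estimator that does not depend on $G$.
\end{corollary}

For bounded effects we can describe the minimax error without taking limits. For $c>0$, put
\[
\Psi_{n,\kappa}(c)=\sup_{j\ge0}\ c^{\,j+1}\min\bigg\{\frac1{j!},\ \Big(\frac{\kappa^j}{n\,j!}\Big)^{1/2}\bigg\}.
\]

\begin{theorem}
\label{thm:finite}
Let $b>0$ and let $G_b$ be the point mass at $b$. Let $\cM$ be any class that contains $\cM_+(G_b)$ and whose members, with or without covariates, satisfy Assumption~\ref{as:markov} with $B\le b$. In the homogeneous design there are constants $c,C>0$, depending only on $q$ and $b$, such that for all $n\ge1$ and $\kappa>0$,
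\[
\Psi_{n,\kappa}(c)\le R_{n,\kappa}(\cM)\le\Psi_{n,\kappa}(C).
\]
The upper bound is achieved by some $\hat S_d$, and it holds for every design that satisfies Assumption~\ref{as:treatment}.
\end{theorem}

\begin{remark}
For fixed $\kappa$, Theorem~\ref{thm:finite} gives $\liminf_{n}n^{1/2}R_{n,\kappa}\ge\sup_jc^{\,j+1}(\kappa^j/j!)^{1/2}$, which grows exponentially in $\kappa$. Root-$n$ asymptotics for a fixed design would therefore suggest that an exponentially large sample is still needed. The benefit of the conditional Markov property appears only when a small bias is accepted.
\end{remark}

\section{Comparison with the extended Kaplan-Meier curve}
\label{sec:example}

We borrow the frailty distribution, treated hazard and horizon from the example of \citet{knudsen2025}, but make the treatment reversible. Let $Z$ be Gamma distributed with mean $1$ and variance $2$, let $h(t,1,z)=z$ and $h(t,0,z)=1.5z$, and take $\tau=3$ and a homogeneous design with $q=1/2$. Then $S=7^{-1/2}=0.378$.

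As $\kappa\to\infty$, a subject's cumulative hazard at time $t$ tends to $1.25Zt$, by Lemma~\ref{lem:occupation} below. The event rates among the currently treated and untreated therefore tend to $1/(1+2.5t)$ and $1.5/(1+2.5t)$. In the limit the Cox rate model is correctly specified, and its rate ratio even equals the individual hazard ratio $2/3$. Nevertheless, the large-sample value of the extended Kaplan-Meier curve for the treated tends to $8.5^{-2/5}=0.425$.

In the same limit $P_\theta(T>3)\to(8.5-1.5\theta)^{-1/2}$. These functions of $\theta$ are bounded by $1$ on the unit disc, by \eqref{eq:pgf} below, so their Taylor coefficients converge as well. Table~\ref{tab:example} shows the resulting means. The first-order estimator has about one tenth of the absolute bias of the extended Kaplan-Meier curve.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline
Extended Kaplan-Meier & $\hat S_0$ & $\hat S_1$ & $\hat S_2$ & $\hat S_3$ & Truth\\
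\hline
0.425 & 0.343 & 0.373 & 0.377 & 0.378 & 0.378\\
\hline
\end{tabular}
\caption{Large-sample values of the estimators of always-treat survival at $t=3$, in the limit $\kappa\to\infty$.}
\label{tab:example}
\end{table}

The finite-sample guarantees are informative at the scale of registry studies. Suppose that $\kappa=20$, $q=1/2$, $B\le1/2$ and $n=10^5$. In the homogeneous design, the expected number of subjects who survive and adhere throughout is below $0.0003$. Yet Theorem~\ref{thm:feedback} bounds the root mean squared error of $\hat S_2$ by $0.026$, for any frailty and any treatment-confounder feedback that meet these constraints.

\section{Discussion}
\label{sec:discussion}

The conditional Markov property does not justify current-treatment Cox models, but in the designs studied here it does serve the purpose for which they are used. Subjects who switch carry information about sustained treatment, and it can be extracted without excluding treatment-frailty interaction. For any fixed accuracy the sample size needed grows polynomially in $\kappa$, and Theorem~\ref{thm:exact} gives the degree of the polynomial for a treatment that is never harmful.

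The results have several limitations. The treatment must be reversible, and its intensities must be known or accurately estimated. They may not depend on earlier treatment except through the current value and the covariates. We do not know how far this can be relaxed, and \citet{jajoo2026} shows in a different partially observed model that history-dependent assignment can make evaluation exponentially hard. Reporting a bias bound requires an assumption about the distribution of $B$, which is naturally treated as a sensitivity parameter. For effects of either sign we have found the consistency threshold but not the exact limiting error. Finally, our model classes impose no smoothness in time and no upper bound on the treated hazard. The least favorable models use this freedom, so smaller errors may be attainable under further restrictions.

\begin{thebibliography}{99}

\bibitem[Andersen et~al.(1993)]{andersen1993}
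Andersen, P.~K., Borgan, {\O}., Gill, R.~D., \& Keiding, N. (1993). \emph{Statistical models based on counting processes}. Springer.

\bibitem[Brinch(2007)]{brinch2007}
Brinch, C.~N. (2007). Nonparametric identification of the mixed hazards model with time-varying covariates. \emph{Econometric Theory, 23}, 349--354.

\bibitem[Cai and Low(2011)]{cai2011}
Cai, T.~T., \& Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics, 39}, 1012--1041.

\bibitem[Cortez-Rodriguez et~al.(2023)]{cortez2023}
Cortez-Rodriguez, M., Eichhorn, M., \& Yu, C.~L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{Journal of Causal Inference, 11}.

\bibitem[Farias et~al.(2022)]{farias2022}
Farias, V.~F., Li, A.~A., Peng, T., \& Zheng, A. (2022). Markovian interference in experiments. \emph{Advances in Neural Information Processing Systems, 35}.

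\bibitem[Farias et~al.(2023)]{farias2023}
Farias, V.~F., Li, H., Peng, T., Ren, X., Zhang, H., \& Zheng, A. (2023). Correcting for interference in experiments: A case study at Douyin. arXiv:2305.02542.

\bibitem[Hern\'an et~al.(2000)]{hernan2000}
Hern\'an, M.~A., Brumback, B., \& Robins, J.~M. (2000). Marginal structural models to estimate the causal effect of zidovudine on the survival of HIV-positive men. \emph{Epidemiology, 11}, 561--570.

\bibitem[Hu and Wager(2023)]{hu2023}
Hu, Y., \& Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics, 51}, 1561--1585.

\bibitem[Jajoo(2026)]{jajoo2026}
Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

\bibitem[Johari et~al.(2025)]{johari2025}
Johari, R., Peng, T., \& Xing, W. (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.

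\bibitem[Kallus and Uehara(2022)]{kallus2022}
Kallus, N., \& Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research, 70}, 3282--3302.

\bibitem[Kennedy(2019)]{kennedy2019}
Kennedy, E.~H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association, 114}, 645--656.

\bibitem[Knudsen et~al.(2025)]{knudsen2025}
Knudsen, M.~B., Gabriel, E.~E., Martinussen, T., Rytgaard, H.~C.~W., \& Sj\"olander, A. (2025). On the limitations of causal inference with current-treatment Cox models. arXiv:2504.01524.

\bibitem[Lepski et~al.(1999)]{lepski1999}
Lepski, O., Nemirovski, A., \& Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields, 113}, 221--253.

\bibitem[Orlitsky et~al.(2016)]{orlitsky2016}
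Orlitsky, A., Suresh, A.~T., \& Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences, 113}, 13283--13288.

\bibitem[R{\o}ysland(2011)]{roysland2011}
R{\o}ysland, K. (2011). A martingale approach to continuous-time marginal structural models. \emph{Bernoulli, 17}, 895--915.

\bibitem[Ruf and Wolter(2020)]{ruf2020}
Ruf, J., \& Wolter, J.~L. (2020). Nonparametric identification of the mixed hazard model using martingale-based moments. \emph{Econometric Theory, 36}, 331--346.

\bibitem[Sion(1958)]{sion1958}
Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics, 8}, 171--176.

\bibitem[Sj\"olander(2020)]{sjolander2020}
Sj\"olander, A. (2020). A cautionary note on extended Kaplan--Meier curves for time-varying covariates. \emph{Epidemiology, 31}, 517--522.

\bibitem[Snapinn et~al.(2005)]{snapinn2005}
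Snapinn, S.~M., Jiang, Q., \& Iglewicz, B. (2005). Illustrating the impact of a time-varying covariate with an extended Kaplan--Meier estimator. \emph{The American Statistician, 59}, 301--307.

\bibitem[Tang et~al.(2020)]{tang2020}
Tang, Y., Valko, M., \& Munos, R. (2020). Taylor expansion policy optimization. arXiv:2003.06259.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to nonparametric estimation}. Springer.

\bibitem[Uehara et~al.(2023)]{uehara2023}
Uehara, M., Kiyohara, H., Bennett, A., Chernozhukov, V., Jiang, N., Kallus, N., Shi, C., \& Sun, W. (2023). Future-dependent value-based off-policy evaluation in POMDPs. \emph{Advances in Neural Information Processing Systems, 36}.

\end{thebibliography}

\appendix

\section{Results on the polynomial weights}

\subsection{Mean and variance}

The likelihood formula for marked point processes \citep[Section II.7]{andersen1993} shows that $W_\theta(\tau)=\mathrm{d}P_\theta/\mathrm{d}P_0$ for $\theta\in[0,1]$, also conditionally on $(Z,X(0))$, because the factors belonging to health events cancel. Since $N_1\le N_0$ and $\gamma_0/\gamma_1\le\rho$, we have for complex $\theta$
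\[
|W_\theta(t)|\le(1+\rho|\theta|)^{2N_0(\tau)}\e^{|\theta|\kappa}.
\]
Given $(Z,X(0))$, the count $N_0(\tau)$ is stochastically smaller than $\Poi(\kappa)$, so this bound is integrable. It follows that
\[
V(\theta)=E\{W_\theta(\tau)I(T>\tau)\mid Z,X(0)\}=\sum_jV_j\theta^j
\]
is entire, with $V_j=E\{I_j(\tau)I(T>\tau)\mid Z,X(0)\}$. For $\theta\in[0,1]$ it equals $P_\theta\{T>\tau\mid Z,X(0)\}$, and $S=EV(1)$.

\begin{lemma}
\label{lem:variance}
For real $\omega_0,\dots,\omega_d$, the variable $U=\sum_j\omega_jI_j(\tau)$ satisfies $EU=\omega_0$ and $EU^2\le\sum_j\omega_j^2(\rho\kappa)^j/j!$. If $\omega_0=1$, the estimator \eqref{eq:estimator} has mean $E\sum_j\omega_jV_j$ and variance at most $EU^2/(4n)$.
\end{lemma}

\begin{proof}
The process
\[
M(t)=-N_0(t)+\int_0^t\frac{\gamma_0}{\gamma_1}\d N_1+\int_0^t(2A-1)\gamma_0\d s
\]
is a martingale whose predictable variation has derivative $A\gamma_0+(1-A)\gamma_0^2/\gamma_1\le\rho\bar\gamma$. From \eqref{eq:W}, $\mathrm{d}W_\theta(t)=\theta W_\theta(t-)\d M(t)$. Comparing coefficients gives $I_0=1$ and $I_j(t)=\int_0^tI_{j-1}(s-)\d M(s)$. Thus $U(t)=\sum_j\omega_jI_j(t)$ equals $\omega_0+\int_0^tU^*(s-)\d M(s)$, where $U^*=\sum_{j<d}\omega_{j+1}I_j$. By induction on $d$ the integral is a square-integrable martingale, and
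\[
EU(t)^2\le\omega_0^2+\rho\int_0^tE\{U^*(s)^2\}\bar\gamma(s)\d s\le\sum_{j=0}^d\frac{\omega_j^2}{j!}\Big(\rho\int_0^t\bar\gamma\Big)^j.
\]
The last assertion follows from $EU=1$ and $|I(T>\tau)-1/2|=1/2$.
\end{proof}

This gives the variance bounds in Theorems~\ref{thm:feedback} and~\ref{thm:frailty}, since the tapered coefficients lie in $[0,1]$ and vanish for $j\ge2k$.

\subsection{Proof of Theorem~\ref{thm:feedback}}

Condition on $(Z,X(0))$. Write $h(t,\cdot\mid a,\bar x,Z)=h_\wedge+r_a$, where $h_\wedge$ is the minimum of the two measures for $a=0,1$. The remainder $r_a$ has mass at most $\delta(t,Z)$. Generate the health events due to $h_\wedge$ by thinning a dominating Poisson process. Generate those due to $r_{A(t-)}$ by thinning an independent Poisson process with intensity $\delta(t,Z)$, whose points are $t_1<\dots<t_m$. Each Poisson point carries independent uniform variables that decide acceptance and the mark. The treatment is driven by further independent randomness. We have $m\sim\Poi(B)$.

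Condition also on both Poisson processes and their uniform variables. The health process is then a deterministic function of $a_i=A(t_i)$, $i\le m$, and its history before $t_i$ depends only on $a_1,\dots,a_{i-1}$. Put $t_0=0$ and $a_0=1$. Given $a_1,\dots,a_{i-1}$, the treatment on $(t_{i-1},t_i)$ is a Markov chain with deterministic intensities. Under \eqref{eq:path}, the probability $y(t)$ of being untreated solves
\[
y'=(1-\theta)\gamma_0-(\gamma_0+\gamma_1)y,\qquad y(t_{i-1})=1-a_{i-1}.
\]
Hence $y(t_i)$ is affine in $\theta$, and the absolute value of its slope is
\[
\int_{t_{i-1}}^{t_i}\gamma_0(s)\exp\Big\{-\int_s^{t_i}(\gamma_0+\gamma_1)\Big\}\d s\le q.
\]
Let $k_i^\theta(a_i\mid a_{<i})$ be the resulting conditional probabilities, and let $f(a)\in\{0,1\}$ indicate survival. The conditional survival probability is $v(\theta,\dots,\theta)$, where
\[
v(\theta_1,\dots,\theta_m)=\frac12+\sum_{a\in\{0,1\}^m}\Big\{f(a)-\frac12\Big\}\prod_{i=1}^mk_i^{\theta_i}(a_i\mid a_{<i})
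\]
is affine in each argument. Differentiate $v$ in $j\ge1$ distinct arguments at a point of $[0,1]^m$, take absolute values, and sum over $a_m,a_{m-1},\dots,a_1$ in turn. Each differentiated factor contributes at most $2q$ and each other factor contributes $1$. The mixed derivative is therefore at most $(2q)^j/2$ in absolute value, and
\[
\Big|\frac{\mathrm{d}^j}{\mathrm{d}\theta^j}v(\theta,\dots,\theta)\Big|\le\tfrac12\,m(m-1)\cdots(m-j+1)(2q)^j .
\]
These bounds are integrable over $m\sim\Poi(B)$, so $|V^{(j)}(\theta)|\le(2qB)^j/2$ on $[0,1]$. Taylor's theorem gives
\[
\Big|V(1)-\sum_{j\le d}V_j\Big|\le\frac{(2qB)^{d+1}}{2\,(d+1)!}.
\]
Taking expectations and applying Lemma~\ref{lem:variance} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:frailty}}
\label{app:frailty}

Condition on $(Z,X(0))$, and write $h_a(t)$ for the hazard under treatment $a$. The treatment intensities of a living subject are now deterministic. We may let the treatment chain continue after death, and we call the result the \emph{free chain}. Under \eqref{eq:path} it can be generated as follows. Let $u_1<u_2<\cdots$ be the points in $(0,\tau)$ of a Poisson process with intensity $\gamma_0+\gamma_1$. At $u_i$, set the treatment to $0$ with probability $x_i=(1-\theta)q_i$ and to $1$ otherwise, where $q_i=\gamma_0(u_i)/\{\gamma_0(u_i)+\gamma_1(u_i)\}\le q$. Put $u_0=0$ and $q_0=x_0=0$.

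Let $J_i$ be the interval from $u_i$ to the next point, or to $\tau$, and put $s_i(a)=\exp(-\int_{J_i}h_a)$. Then
\begin{equation}
\label{eq:product}
V(\theta)=E_u\prod_i\{(1-x_i)s_i(1)+x_is_i(0)\},
\end{equation}
where $E_u$ averages over the points. Each factor has modulus at most $1+|x_i|\int_{J_i}|h_0-h_1|$. The right side is thus entire, \eqref{eq:product} holds for all complex $\theta$, and
\begin{equation}
\label{eq:growth}
|V(\theta)|\le\exp(qB|1-\theta|).
\end{equation}

\emph{Part 1.} Put $b_i=\int_{J_i}(h_0-h_1)\ge0$ and $\pi_i=q_i(1-\e^{-b_i})$. The $i$th factor in \eqref{eq:product} is $s_i(1)(1-\pi_i+\pi_i\theta)$. Hence
\begin{equation}
\label{eq:pgf}
V(\theta)=V(1)\,E\{\theta^K\mid Z,X(0)\},
\end{equation}
where, given the points, $K$ is a sum of independent Bernoulli variables with means $\pi_i$. By concavity $\pi_i\le1-\e^{-qb_i}$, so $K$ is stochastically smaller than $\Poi(qB)$. The claim follows from $\sum_{j\le d}V_j=V(1)P\{K\le d\mid Z,X(0)\}$.

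\emph{Part 2.} Increasing $q$ to $1/2$ if necessary changes neither the estimator nor $\rho$. So assume $\alpha=2q-1\in[0,1)$, and put
\[
\vartheta(\zeta)=\frac{(1-\alpha)\zeta}{1-\alpha\zeta},\qquad F(\zeta)=V\{\vartheta(\zeta)\}=\sum_mF_m\zeta^m .
\]
Since $\vartheta^j$ is the generating function of $\Gamma_j$, we have $\sum_j\omega_jV_j=\sum_mv_k(m)F_m$. Also $F(1)=V(1)$.

A calculation gives $2q\{1-\vartheta(\zeta)\}-1=(\alpha-\zeta)/(1-\alpha\zeta)$, which has modulus at most $1$ when $|\zeta|\le1$. The disc $\{x:|x-1/2|\le1/2\}$ is convex and contains $0$. It therefore contains every $x_i=q_i\{1-\vartheta(\zeta)\}$, so that $|x_i|\le1$ and $|1-x_i|\le1$. The $i$th factor in \eqref{eq:product} is linear in $(s_i(0),s_i(1))\in[0,1]^2$, with values $0$, $1$, $x_i$ and $1-x_i$ at the corners. Its modulus is thus at most $1$. We conclude that $|F|\le1$ on the closed unit disc, whatever the frailty.

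The Fej\'er means $\Phi_k=\sum_m(1-m/k)_+F_m$ are averages of $F$ over the unit circle with respect to a probability density, so $|\Phi_k|\le1$. Moreover $\sum_mv_k(m)F_m=2\Phi_{2k}-\Phi_k$. Next, fix $r>1$ with $\alpha r<1$. By \eqref{eq:growth} and Cauchy's estimate, $|F_m|\le\e^{C_1B}r^{-m}$, where $C_1$ depends only on $q$ and $r$. As $v_k(m)=1$ for $m\le k$, the two bounds give
\[
\Big|V(1)-\sum_j\omega_jV_j\Big|\le\min\Big\{4,\ \frac{\e^{C_1B}r^{-k}}{r-1}\Big\}.
\]
Take $c=(\log r)/(1+C_1)$. Use the first bound when $B>ck$ and the second otherwise. \qed

\subsection{Estimated intensities}
\label{app:estimated}

We prove Remark~\ref{rem:estimated}, conditioning on the independent sample. Give adapted right-continuous processes with left limits the norm $\sup_t\{EY(t)^2\}^{1/2}$. The operator $\mathcal JY=\int_0^\cdot Y(s-)\d M(s)$ has norm at most $(\rho\kappa)^{1/2}$, and $I_j=\mathcal J^j1$. Define $\hat M$, $\hat{\mathcal J}$ and $\hat I_j=\hat{\mathcal J}^j1$ from the estimates. Then $\hat M-M$ is a martingale whose predictable variation has derivative at most $\eta^2\rho\bar\gamma$, plus a drift of absolute value at most $2\eta\bar\gamma$. Hence $\|\hat{\mathcal J}-\mathcal J\|\le\eta\{(\rho\kappa)^{1/2}+2\kappa\}\le3\rho\eta\kappa$. Expanding $\hat{\mathcal J}^j$ gives
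\[
\|\hat I_j-I_j\|\le\{(\rho\kappa)^{1/2}+3\rho\eta\kappa\}^j-(\rho\kappa)^{j/2}.
\]
For $\eta\le\kappa^{-1/2}$ this is at most $\eta\kappa^{(j+1)/2}$ times a constant depending on $j$ and $q$. Summing over $j\le d$ and using the triangle inequality proves the remark.

\section{Results on the minimax error}

The design is now homogeneous, with $\nu=\kappa/(q\tau)$.

\subsection{Time spent off treatment}

\begin{lemma}
\label{lem:occupation}
Let $A$ be the free chain under \eqref{eq:path}, with $\theta\in[0,1]$, and put $\xi(t)=1-A(t)-(1-\theta)q$.
\begin{enumerate}
\item If $f$ is deterministic with $|f|\le b/\tau$, then $E_\theta(\int_0^t\xi f)^2\le2qb^2/\kappa$ for $t\le\tau$.
\item For $\theta=0$, the variable $O=(q\tau)^{-1}\int_0^\tau(1-A)$ satisfies $E(O-1)^{2j}\le\{2j/(q\kappa)\}^j$ for all integers $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\xi|\le1$, and the conditional mean of $\xi(u)$ given the past at $s\le u$ is $\e^{-\nu(u-s)}\xi(s)$. Thus $|E_\theta\xi(s)\xi(u)|\le\e^{-\nu|u-s|}$, and integration gives part 1.

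For part 2, let $Y(t)=\int_0^t\xi$, $\mu_j(t)=EY(t)^{2j}$ and $g(t)=E\{Y(t)^{2j-1}\xi(t)\}$. Then $\mu_j'=2jg$ and $g(0)=0$. Since $\xi(t)+\nu Y(t)$ is a martingale,
\[
g'=(2j-1)E(Y^{2j-2}\xi^2)-\nu g\le(2j-1)\mu_{j-1}-\nu g.
\]
So $g(t)\le(2j-1)\int_0^t\e^{-\nu(t-s)}\mu_{j-1}(s)\d s$, and hence $\mu_j(t)\le2j(2j-1)\nu^{-1}\int_0^t\mu_{j-1}$. By induction, $\mu_j(\tau)\le(2j)!\,(\tau/\nu)^j/j!\le(2j\tau/\nu)^j$. Finally, $O-1=Y(\tau)/(q\tau)$.
\end{proof}

\subsection{Two populations that are hard to tell apart}

Call a random triple $(B,D,\sigma)$ \emph{admissible} if $B\sim G$, $0\le D\le qB$ and $|\sigma|\le1$. For $y\ge0$, define
\[
\varphi(y)=E(\e^{-yD}),\qquad\psi(y)=E(\sigma\e^{-yD}).
\]

\begin{lemma}
\label{lem:twopoint}
For every admissible triple, with $O$ as in Lemma~\ref{lem:occupation},
\[
R_{n,\kappa}\{\cM_+(G)\}\ge\frac{|E\sigma|}{2}\bigg[1-\Big\{2n\,E\frac{\psi(O)^2}{\varphi(O)}\Big\}^{1/2}\bigg].
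\]
\end{lemma}

\begin{proof}
Fix $t_0<\tau$ and $\Lambda>0$. Define two models, labelled $+$ and $-$, with frailty $Z=(B,D,\sigma,L)$. Given the triple, $L$ equals $0$ with probability $(1\pm\sigma)/2$ and $1$ otherwise. In both models,
\[
h(t,a,Z)=\begin{cases}(1-a)D/(q\tau),&t\le t_0,\\ \Lambda L,&t>t_0.\end{cases}
\]
Both belong to $\cM_+(G)$, and their estimands satisfy $S_+-S_-=\{1-\e^{-\Lambda(\tau-t_0)}\}E\sigma$.

Suppose that we are shown the whole free chain, together with $T$ if $T\le t_0$ and $L$ if $T>t_0$. The actual data can be simulated from this information in the same way in both models. The distribution of the chain and of the deaths before $t_0$ is the same in both models. Given the chain, put $y=(q\tau)^{-1}\int_0^{t_0}(1-A)$. The events $\{T>t_0,L=0\}$ and $\{T>t_0,L=1\}$ then have probabilities $\{\varphi(y)\pm\psi(y)\}/2$ and $\{\varphi(y)\mp\psi(y)\}/2$. For one subject, the squared Hellinger distance $H^2=\int(\sqrt{\mathrm{d}P_+}-\sqrt{\mathrm{d}P_-})^2$ is therefore
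\[
H^2=2E\big[\varphi(y)-\{\varphi(y)^2-\psi(y)^2\}^{1/2}\big]\le2E\{\psi(y)^2/\varphi(y)\}.
\]
The total variation distance between the two samples is at most $(nH^2)^{1/2}$ \citep[Section 2.4]{tsybakov2009}. Integrating $|\hat S-S_+|+|\hat S-S_-|\ge|S_+-S_-|$ against the minimum of the two sample distributions gives
\[
\max_\pm E_\pm|\hat S-S_\pm|\ge\tfrac12|S_+-S_-|\{1-(nH^2)^{1/2}\}.
\]
Let $\Lambda\to\infty$ and then $t_0\to\tau$. Then $y\to O$, and the claim follows because $\psi^2/\varphi$ is continuous and bounded by $1$.
\end{proof}

\begin{lemma}
\label{lem:duality}
$\cE_d(G)$ is the maximum of $E\sigma$ over the admissible triples that satisfy $E(\sigma\e^{-D}D^j)=0$ for $j=0,\dots,d$.
\end{lemma}

\begin{proof}
Let $\mathcal K\subset\mathbb R^{d+2}$ be the set of vectors $(m_*,m_0,\dots,m_d)$ with $m_*=E\sigma$ and $m_j=E(\sigma\e^{-D}D^j)$ for some admissible triple. The admissible distributions form a convex, tight and weakly closed set, and the integrands are bounded and continuous. So $\mathcal K$ is convex and compact. For $Q(w)=\sum_{j\le d}c_jw^j$,
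\[
\max_{\mathcal K}\Big(m_*-\sum_jc_jm_j\Big)=E\max_{0\le w\le qB}|1-\e^{-w}Q(w)|.
\]
Indeed, the left side is clearly at most the right. Equality holds when $D$ is the smallest maximizing $w$, which is a monotone function of $B$, and $\sigma$ is the sign of $1-\e^{-D}Q(D)$.

Now take the infimum over $(c_0,\dots,c_d)$. For a function that is affine in each of two arguments, ranging over convex subsets of Euclidean spaces one of which is compact, the infimum and the maximum can be exchanged \citep{sion1958}. After the exchange, the inner infimum equals $m_*$ if $m_0=\dots=m_d=0$, and $-\infty$ otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\emph{Part 1.} Fix a polynomial $Q$ of degree at most $d$, and let $\hat S^Q$ be the estimator with the weight \eqref{eq:UQ}. Put $r=(1-q)/2$. For complex $|\theta|\le r$ we have $|p_\theta(t)|\ge1-q(1+r)\ge r$. By Cauchy's estimate, $U^Q$ is a linear combination of $I_0(\tau),\dots,I_d(\tau)$ with random coefficients bounded by a constant that depends only on $Q$ and $q$. Lemma~\ref{lem:variance} gives $EI_j(\tau)^2\le(\rho\kappa)^j/j!$. Hence $\operatorname{var}(\hat S^Q)=O(\kappa^d/n)\to0$, uniformly over the class.

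For the bias, condition on $Z$. Put $\Delta(t)=h(t,0,Z)-h(t,1,Z)$ and $w(t)=q\int_0^t\Delta$, so that $0\le w(t)\le qB$. For the free chain, we have $P_\theta\{A(t)=1\}=p_\theta(t)$, and we define
\[
\chi_\theta(t)=E_\theta\Big[A(t)\exp\Big\{-\int_0^t(1-A)\Delta\Big\}\Big].
\]
Given the Poisson points of Appendix~\ref{app:frailty}, this expectation equals $1$ if there is no point before $t$. Otherwise it is a product of factors $1-\pi_i+\pi_i\theta$ for the completed intervals and a factor $1-q+q\theta$ for the interval containing $t$. So $\chi_\theta(t)$ is a probability generating function in $\theta$, and $|\chi_\theta(t)|\le1$ for $|\theta|\le1$.

Under $P_\theta$, the density of death while on treatment at time $t$ is $\chi_\theta(t)$ times the density of $T^{\bar1}$. Likewise, the probability of being alive and on treatment at $\tau$ is $\chi_\theta(\tau)P(T^{\bar1}>\tau\mid Z)$. With $g(t)=I(t>\tau)-1/2$ and $T^*=\min(T^{\bar1},\tau)$, this gives
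\begin{equation}
\label{eq:transfer}
E\Big\{g(T)A(T'-)\frac{W_\theta(\tau)}{p_\theta(T')}\,\Big|\,Z\Big\}
=E\Big\{g(T^{\bar1})\frac{\chi_\theta(T^*)}{p_\theta(T^*)}\,\Big|\,Z\Big\}
\end{equation}
for $\theta\in[0,r)$. Both sides are analytic for $|\theta|<r$ and can be differentiated under the expectation.

For each $t$, the function $f_t(\theta)=\chi_\theta(t)/p_\theta(t)-\e^{-(1-\theta)w(t)}$ is analytic and bounded by $1+1/r$ for $|\theta|<r$. For real $\theta\in[0,r)$, the inequality $|\e^{-u}-\e^{-v}|\le|u-v|$ for $u,v\ge0$ and Lemma~\ref{lem:occupation} give
\[
|f_t(\theta)|\le\frac1{1-q}\,E_\theta\Big|\int_0^t\xi\Delta\Big|\le\frac{B}{1-q}\Big(\frac{2q}{\kappa}\Big)^{1/2}=:\varepsilon_\kappa B .
\]
Let $\Omega(\varepsilon)$ be the supremum of $|Q(\partial/\partial\theta)f(0)|$ over the analytic functions $f$ on $|\theta|<r$ that are bounded by $1+1/r$ there and by $\varepsilon$ on $[0,r)$. The function $\Omega$ is monotone, and it is bounded by Cauchy's estimate. It also tends to zero as $\varepsilon\to0$. Indeed, by Montel's theorem any sequence of such functions with $\varepsilon\to0$ has a locally uniformly convergent subsequence. The limit vanishes on $[0,r)$ and hence everywhere, so the derivatives at zero tend to zero along the subsequence.

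Apply $Q(\partial/\partial\theta)$ at $\theta=0$ to \eqref{eq:transfer}. This operation takes $\e^{-(1-\theta)w}$ to $\e^{-w}Q(w)$. Since $S=1/2+Eg(T^{\bar1})$ and $|g|=1/2$, we obtain
\[
|E\hat S^Q-S|\le\tfrac12E\max_{0\le w\le qB}|1-\e^{-w}Q(w)|+\tfrac12E\,\Omega(\varepsilon_\kappa B).
\]
The right side is the same for all models in $\cM_+(G)$, and its last term tends to zero by dominated convergence. Taking the infimum over $Q$ proves part 1.

\emph{Part 2.} Take the maximizing triple in Lemma~\ref{lem:duality}, which does not depend on $n$ or $\kappa$. Its function $\psi$ is bounded by $1$ and analytic near $y=1$, and $\psi^{(j)}(1)=(-1)^jE(\sigma\e^{-D}D^j)=0$ for $j\le d$. Also $\varphi\ge\varphi(1/q)>0$ on $[0,1/q]$, which contains the range of $O$. Hence $\psi(y)^2/\varphi(y)\le C(y-1)^{2d+2}$ on that interval, for some constant $C$. By Lemma~\ref{lem:occupation}, $nE\{\psi(O)^2/\varphi(O)\}$ is at most a constant times $n/\kappa^{d+1}$, which tends to zero. Lemma~\ref{lem:twopoint} completes the proof. \qed

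\subsection{Proofs of \eqref{eq:Ebounds}, Corollary~\ref{cor:threshold} and Theorem~\ref{thm:finite}}
\label{app:rest}

We use one explicit family. For an integer $j\ge1$, $\ell>0$ and $\eta\in(0,1]$, let $J$ be binomial with $j$ trials and success probability $\e^\ell/(1+\e^\ell)$. Put $D=\ell J$ and $\sigma=\eta(-1)^{j-J}$. Then
\begin{equation}
\label{eq:binomial}
\psi(y)=\eta\Big\{\frac{\e^{\ell(1-y)}-1}{\e^\ell+1}\Big\}^j,\qquad
\varphi(y)=\Big\{\frac{\e^{\ell(1-y)}+1}{\e^\ell+1}\Big\}^j,\qquad
E\sigma=\eta\tanh^j(\ell/2).
\end{equation}

\begin{proof}[Proof of \eqref{eq:Ebounds}]
For the upper bound take $Q(w)=\sum_{j\le d}w^j/j!$. Then $1-\e^{-w}Q(w)=P\{\Poi(w)>d\}$, which increases with $w$. For the lower bound take $j=d+1$, $\ell=qx/j$ and $\eta=1$, with $J$ independent of $B$. Use the above $(D,\sigma)$ when $B\ge x$, and $(0,0)$ otherwise. This triple is admissible, and its function $\psi$ has a zero of order at least $d+1$ at $y=1$. Lemma~\ref{lem:duality} gives the bound.
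\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $\log n/\log\kappa\to\infty$, then $k=\lfloor\log n/\{4\log(1+\rho\kappa)\}\rfloor\to\infty$. By Theorem~\ref{thm:frailty}, the bias of $\tilde S_k$ tends to zero uniformly over $\cM(G)$, and its variance is at most $(1+\rho\kappa)^{2k}/n\le n^{-1/2}$. Otherwise $n\le\kappa^d$ along a subsequence, for some fixed integer $d$. Along that subsequence, Theorem~\ref{thm:exact} and \eqref{eq:Ebounds} give $\liminf R_{n,\kappa}\{\cM(G)\}\ge\cE_d(G)/2>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $\alpha_j=1/j!$ and $\beta_j=\{\kappa^j/(n\,j!)\}^{1/2}$. Since $\beta_j/\alpha_j\to\infty$, there is a smallest $d\ge0$ with $\alpha_{d+1}\le\beta_{d+1}$, and then $\beta_j\le\alpha_j$ for all $j\le d$. With $C_0=\max(2qb,\rho^{1/2})\ge1$, Theorem~\ref{thm:feedback} gives
\[
E|\hat S_d-S|\le\sum_{j=0}^{d+1}C_0^{\,j}\min(\alpha_j,\beta_j)\le2\sup_j\,(2C_0)^j\min(\alpha_j,\beta_j)\le\Psi_{n,\kappa}(2C_0).
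\]

For the lower bound, fix $j\ge1$ and take $\ell=q\min(b,1)/j$ in \eqref{eq:binomial}. The triple $(b,D,\sigma)$ is admissible for $G_b$. Since $\ell\le1$, we have $\tanh(\ell/2)\ge\ell/3$. For $y\ge0$,
\[
\frac{\psi(y)^2}{\varphi(y)}=\eta^2\varphi(y)\tanh^{2j}\Big\{\frac{\ell(1-y)}2\Big\}
\le\eta^2\Big(\frac\ell2\Big)^{2j}(y-1)^{2j}\le(E\sigma)^2\Big(\frac32\Big)^{2j}(y-1)^{2j}.
\]
By Lemma~\ref{lem:occupation}, $E\{\psi(O)^2/\varphi(O)\}\le(E\sigma)^2\{5j/(q\kappa)\}^j$. Choose $\eta\le1$ so that
\[
E\sigma=\min\bigg\{\Big(\frac\ell3\Big)^j,\ (8n)^{-1/2}\Big(\frac{q\kappa}{5j}\Big)^{j/2}\bigg\}.
\]
Lemma~\ref{lem:twopoint} then gives $R_{n,\kappa}(\cM)\ge E\sigma/4$. Because $j^j\le\e^jj!$, this is at least $c^{\,j+1}\min(\alpha_j,\beta_j)$ for a constant $c>0$ that depends only on $q$ and $b$. For $j=0$, the triple with $D=0$ and $\sigma=(8n)^{-1/2}$ gives $R_{n,\kappa}(\cM)\ge(8n)^{-1/2}/4$. Decreasing $c$ if necessary and taking the supremum over $j$ completes the proof.
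\end{proof}

\end{document}
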